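# Quasiconcave duals for quasiconvex vector minimization: a classification of the ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The surrogate dual of a scalar quasiconvex minimization problem is a quasiconcave maximization problem over a convex set. The usual duals in vector optimization lose this structure, and we determine when it can be kept. The image space is a Banach space $Y$ ordered by a closed normal cone $D$ with nonempty interior. The primal problems minimize a $D$-quasiconvex, $D$-upper semicontinuous function over a closed convex cone and have an upper image different from $Y$. We prove that all these problems have duals of the same kind, with weak and strong duality, if and only if $Y$ is finite-dimensional and $D$ is linearly isomorphic to an orthant. If only a zero gap is required, and the dual objective may be semicontinuous from either side on a convex set, the exact condition is that $Y$ is a vector lattice. If the dual objective may take values in a larger ordered space, the least dimension that serves all problems is the number of facets of $D$; no finite dimension suffices for a nonpolyhedral cone. The negative statements hold already for convex primal problems, and for every choice of dual variables.

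**Keywords** Vector optimization · Quasiconvexity · Surrogate duality · Ordering cone · Vector lattice

**Mathematics Subject Classification** Primary 90C29 · Secondary 90C46 · 90C26 · 46A40

## 1 Introduction

A dual problem is most useful when it is as well structured as the primal one. Minimizing a convex function over a closed convex cone is dual to maximizing a concave function over the dual cone (Rockafellar 1970, Theorem 31.4). Surrogate duality does the same for quasiconvex functions (Martínez-Legaz and Sosa 2022).

In vector optimization, such a symmetry has been sought since Gale et al. (1951). Hamel et al. (2015, Remark 7.3) describe as a "longstanding paradigm" the requirement that the dual be a vector problem with the same ordering cone. The existing constructions fall into three groups.

- The first group keeps the vector objective and the cone, but its feasible sets are in general not convex (Jahn 1983; Boţ et al. 2009). It includes the surrogate dual of Martínez-Legaz and Tammer (2026) for $D$-quasiconvex, $D$-upper semicontinuous objectives, which is our starting point. For earlier vector surrogate duality, see Martínez-Legaz and Singer (1987).
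- The second group changes the type of the problem. Either the dual is set-valued (Löhne and Tammer 2007; Drapeau et al. 2016), or it has another ordering cone and another duality relation (Heyde and Löhne 2008).
- The third group concerns special problems with the componentwise order. Luenberger (1994) describes the efficient points of an economy through indirect utility functions of individual prices. Related conjugate duals appear in Thach and Thang (2011).

We ask whether the compromises made in the first two groups are avoidable. A *quasiconcave dual* is any problem of maximizing a $D$-quasiconcave function over a convex set that satisfies weak duality. Its variables are not prescribed, so a negative answer excludes every construction of this type. For a Banach space $Y$ with a closed normal cone $D$ having interior points, and for the primal problems specified in Sect. 2, we prove the following.

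1. The class of these problems is closed under strong duality exactly when $(Y,D)$ is isomorphic to $(\mathbb R^p,\mathbb R^p_+)$ (Theorem 15). The requirement fails even in the space of convergent sequences.
2. Semicontinuous quasiconcave duals without a gap exist for all problems exactly when $Y$ is a vector lattice (Theorem 16).
3. If the image space may be enlarged, such duals need as many dimensions as $D$ has facets. With fewer dimensions, the dual image of *every* problem with an ideal point misses some optimal dual bounds by an arbitrarily large amount. For Lorentz cones of dimension at least three and for the Loewner order on matrices of order at least two, no enlargement gives strong duals of the same kind for all problems (Theorem 18).

We know of no earlier necessity results of this type. The nearest in spirit is the equivalence of the Hahn–Banach extension property with the least upper bound property (Bonnice and Silverman 1967; To 1971). That result concerns linear operators as multipliers, and its condition is different from ours. The closest predecessor of our existence proofs is Weber (1977), who realized finite unions of translated orthants by continuous quasiconcave utility functions.

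Section 2 fixes the setting and Sect. 3 collects the scalarization tools. Section 4 introduces the dual problems. It also removes the ideal point from surrogate duality and gives a converse duality statement, two points left open by Martínez-Legaz and Tammer (2026). The main results are proved in Sect. 5. Section 6 gives explicit multiplier duals for the orthant, and Sect. 7 concludes.

## 2 Preliminaries

Throughout, $Y\ne\{0\}$ is a real Banach space, $D\subset Y$ is a closed, convex, normal cone, and $k\in\operatorname{int}D$. We write $y\le y'$ for $y'-y\in D$ and use the equivalent norm
$$\|y\|=\inf\{\lambda>0\mid -\lambda k\le y\le\lambda k\}.$$
In finite dimensions, these assumptions cover all pointed closed convex cones with nonempty interior.

An element $y$ of $S\subseteq Y$ is *minimal* if $S\cap(y-D)=\{y\}$. It is *weakly minimal* if $S\cap(y-\operatorname{int}D)=\emptyset$, and *weakly maximal* if $S\cap(y+\operatorname{int}D)=\emptyset$. The sets of these elements are $\operatorname{MIN}S$, $\operatorname{WMIN}S$ and $\operatorname{WMAX}S$. The dual cone of a cone $K$ is $K^+$. The space of finitely supported real functions on a set $J$ is $\mathbb R^{(J)}$.

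**Definition 1** A function $f$ from a convex set into $Y$ is *$D$-quasiconvex* if all sets $f^{-1}(y-D)$ are convex. In that case $-f$ is *$D$-quasiconcave*. Following Martínez-Legaz and Tammer (2026), a function $f$ on a topological space is *$D$-uppsc* if all sets $f^{-1}(y-\operatorname{int}D)$ are open.

A *problem* will mean
$$f(x)\to\min\ \text{w.r.t. }D,\qquad x\in K,\tag{VP}$$
where $K$ is a closed convex cone in a real linear topological space $X$, the function $f:X\to Y$ is $D$-quasiconvex and $D$-uppsc, and $f(K)+D\ne Y$. Without the last condition, no element of $Y$ would satisfy weak duality.

The problem is *convex* if $X$ is normed and $f$ is continuous and convex with respect to $\le$. An *ideal point* is an $a\in Y$ with $f(K)\subseteq a+\operatorname{int}D$. We assume one only where this is stated.

## 3 Scalarization by extreme functionals

Let $B:=\{w\in D^+\mid w(k)=1\}$, a weak* compact convex set. Let $E$ be the set of its extreme points and $T$ the weak* closure of $E$.

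By the separation and Krein–Milman theorems, $y\in D$ if and only if $t(y)\ge0$ for all $t\in T$. Writing $y(t):=t(y)$, we identify $Y$ with a closed subspace of $C(T)$, with the pointwise order and the maximum norm. Then $k$ is the constant function $1$, and $\operatorname{int}D$ consists of the strictly positive functions in $Y$. Minima and maxima of functions are taken pointwise on $T$. The usual nonlinear scalarizing functional becomes
$$\varphi_{y-D,k}(u):=\inf\{\tau\mid u\in\tau k+y-D\}=\max_{t\in T}\,(u-y)(t).$$

For $h\in C(T)$ and $w\in B$, put
$$\hat h(w):=\inf\{w(y)\mid y\in Y,\ y\ge h\}.$$
The function $\hat h$ is finite, concave and upper semicontinuous on $B$. The next two lemmas are known; see Alfsen (1971) and, for Lemma 3(a), Benoist et al. (2003).

**Lemma 2** *For $h\in C(T)$ and $e\in E$, one has $\hat h(e)=h(e)$.*

*Proof* The map $u\mapsto\hat u(e)$ is sublinear on $C(T)$. By the Hahn–Banach theorem, it has a linear minorant that agrees with it at $h$. This minorant is bounded above by $u\mapsto\max u$ and equals $e$ on $Y$. Hence it is a probability measure with barycenter $e$. Since $e$ is extreme, it is the point mass at $e$ (Phelps 2001, Proposition 1.4). $\square$

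**Lemma 3**

(a) *A function $g$ from a convex set into $Y$ is $D$-quasiconcave if and only if $z\mapsto g(z)(t)$ is quasiconcave for every $t\in T$.*

(b) *$Y$ is a vector lattice if and only if $Y=C(T)$.*

*Proof* Suppose that $u\in Y$ dominates every common lower bound in $Y$ of $y_0$ and $y_1$. Lemma 2, applied to $-\min\{y_0,y_1\}$, gives $u\ge\min\{y_0,y_1\}$ on $E$, and hence on $T$.

Taking $y_j=g(z_j)$ and $u=g(z)$ with $z\in[z_0,z_1]$ proves necessity in (a). Taking for $u$ the infimum of $y_0,y_1$ in $Y$ shows that a vector lattice $Y$ is a sublattice of $C(T)$. It then equals $C(T)$ by the Stone–Weierstrass theorem for lattices. Both converses are immediate. $\square$

**Definition 4** Let $L$ be a convex subset of a real vector space. We call $g:L\to Y$ *lower (upper) semicontinuous* if, for every $w\in B$, the function $w\circ g$ is lower (upper) semicontinuous on every line segment in $L$. We call $g$ *semicontinuous* if it has at least one of these two properties.

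This definition needs no topology on $L$. If $-g$ is $D$-uppsc on a linear topological space, then $g$ is lower semicontinuous in this sense (Martínez-Legaz and Tammer 2026, Proposition 8).

**Lemma 5** *Let $g:L\to Y$ be $D$-quasiconcave and lower semicontinuous, let $z,z'\in L$, and let $\varepsilon>0$. Then $g((1-\delta)z+\delta z')\ge g(z)-\varepsilon k$ for all sufficiently small $\delta>0$.*

*Proof* For each $t\in T$, there is $\delta_t\in(0,1]$ such that $g((1-\delta_t)z+\delta_tz')$ exceeds $g(z)-\varepsilon k$ at $t$, and therefore on a neighborhood of $t$. By Lemma 3(a), the same holds on this neighborhood for all $\delta\le\delta_t$. Finitely many such neighborhoods cover $T$. $\square$

## 4 Primal problems, dual problems, and their relationships

For a problem (VP), put
$$U:=f(K)+\operatorname{int}D,\qquad \Psi:=Y\setminus U.$$
The set $\Psi$ is nonempty and closed, and $\Psi-D=\Psi$. It is the largest set that satisfies the weak duality relation $f(K)\cap(\Psi-\operatorname{int}D)=\emptyset$. In particular, it contains the dual set of Martínez-Legaz and Tammer (2026). Letting the reference point of their scalarization vary gives the following elementary description.

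**Proposition 6**

(a) *One has $y\in\Psi$ if and only if there is $x^*\in K^+$ with*
$$\inf_{\langle x,x^*\rangle\ge0}\varphi_{y-D,k}(f(x))\ge0.\tag{1}$$

(b) *$\operatorname{WMIN}f(K)\subseteq\operatorname{WMAX}\Psi=\operatorname{bd}U$.*

(c) *The set $f(K)+D$ is closed if and only if every $y\in\operatorname{WMAX}\Psi$ satisfies $y\ge f(x)$ for some $x\in K$ with $f(x)\in\operatorname{WMIN}f(K)$.*

*Proof* (a) The set $A:=f^{-1}(y-\operatorname{int}D)=\bigcup_{\varepsilon>0}f^{-1}(y-\varepsilon k-D)$ is open and convex. The relation $y\in\Psi$ says that $A$ misses $K$, and (1) says that $x^*$ is negative on $A$. The claim follows from the separation theorem, with $x^*=0$ if $A$ is empty.

(b) One has $y+\operatorname{int}D\subseteq U$ exactly when $y\in\operatorname{cl}U=\operatorname{cl}(f(K)+D)$. Hence $\operatorname{WMAX}\Psi=\Psi\cap\operatorname{cl}U=\operatorname{bd}U$. This set contains $\Psi\cap f(K)=\operatorname{WMIN}f(K)$.

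(c) Closedness means that $\operatorname{bd}U\subseteq f(K)+D$. If $f(x)\le y\in\Psi$, then $f(x)\in\Psi$, so $f(x)$ is weakly minimal. $\square$

A pair $(x^*,y)\in K^+\times Y$ satisfying (1) will be called a *certificate*. The set $\Psi$ is usually not convex, and the question is whether maximization over it can be given a quasiconcave form.

**Definition 7** A *dual* of (VP) is a problem
$$g(z)\to\max\ \text{w.r.t. }D,\qquad z\in L,\tag{VD}$$
where $L$ is a nonempty convex subset of a real vector space, $g:L\to Y$ is $D$-quasiconcave, and $g(L)\subseteq\Psi$. The dual is

- *gap-free* if $\operatorname{MIN}f(K)\subseteq\operatorname{cl}(g(L)-D)$;
- *strong* if $\operatorname{MIN}f(K)\subseteq g(L)-D$;
- *complete* if $g(L)=\Psi$;
- *of the same kind* if $L$ is a closed convex cone in a linear topological space $Z$, and $-g$ is defined, $D$-quasiconvex and $D$-uppsc on all of $Z$.

Semicontinuity of a dual refers to $g$.

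A complete dual has all the properties in Proposition 6, including strong duality for weakly minimal elements. The first two notions ask for much less, which strengthens the negative results.

**Remark 8** Some semicontinuity is needed for the question to have content. Order $\Psi$ totally in any way, and let $L$ consist of the finitely supported probability measures on $\Psi$. Let $g(\mu)$ be the last element of the support of $\mu$. On a segment, $g$ takes only the values that it has at the endpoints. So this is a complete dual for every cone.

Our counterexamples all come from one construction.

**Lemma 9** *Let $Q\subset Y$ be nonempty and bounded below. There is a convex problem with an ideal point and with $X=\mathbb R^{(Q)}$ such that $Q\subseteq f(K)\subseteq\operatorname{conv}Q+D$. Every $q\in Q$ that is the unique minimizer on $Q$ of some $w\in B$ belongs to $\operatorname{MIN}f(K)$.*

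*Proof* Fix $q_0\in Q$ and $M>0$ with $q_0\le Mk$ and $Q\subseteq-Mk+D$. Give $X$ the norm $\sum_q(1+\|q\|)|x_q|$, let $K$ be its nonnegative cone, and put
$$f(x):=\sum_qx_q\,q+M\Big|1-\sum_qx_q\Big|\,k.$$
This function is continuous and convex, and it maps the unit vectors onto $Q$.

Let $x\in K$ and $r:=\sum_q x_q$. If $r\le1$, then $f(x)\ge\sum_q x_qq+(1-r)q_0$. If $r>1$, then $f(x)\ge r^{-1}\sum_q x_qq$. This proves the inclusions, and $-(M+1)k$ is an ideal point.

Finally, let $q$ and $w$ be as in the statement. If $f(x)\le q$, then $u\le f(x)\le q$ for some $u\in\operatorname{conv}Q$. Applying $w$ gives $u=q$, so $f(x)=q$. $\square$

## 5 Duality assertions

### 5.1 Construction of dual problems

In this subsection, $Y=C(T)$. The dual variables will be nonnegative weights on certificates, and the objective will be a weighted quantile of the certified bounds. Implicit formulas of this type are familiar from utility theory (Dekel 1986).

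Fix $b$ with $b+k\in\Psi$. Let $(y^j)_{j\in J}$ be a family in $\Psi$ and let $M_j\ge1$. Let $\psi_j:\mathbb R\to[-M_j,1]$ be nondecreasing and left-continuous, with $\psi_j=-M_j$ on $(-\infty,0]$. For $\mu\in\mathbb R^J$ with $\sum_jM_j|\mu_j|<\infty$, define
$$\Phi(\mu,t,c):=b(t)-c+\sum_j\min\{\mu_j\psi_j(y^j(t)-c),\ \mu_j\},$$
$$g(\mu)(t):=\sup\{c\in\mathbb R\mid\Phi(\mu,t,c)>0\}.$$

The $j$-th summand equals $\mu_j\psi_j(y^j(t)-c)$ if $\mu_j\ge0$, and equals $\mu_j$ otherwise. Thus $c\mapsto\Phi(\mu,t,c)+c$ is bounded, nonincreasing and right-continuous. It follows that $g(\mu)(t)$ is finite and
$$g(\mu)(t)>c\iff\Phi(\mu,t,c)>0.\tag{2}$$
Since $\Phi$ is concave in $\mu$, the function $g(\cdot)(t)$ is quasiconcave. Write $|\mu|:=\sum_j|\mu_j|$. Taking $c=b(t)+1$ in (2) gives
$$g(\mu)\le b+k\qquad\text{if }|\mu|\le1.\tag{3}$$

**Proposition 10** *If $(Y,D)=(\mathbb R^p,\mathbb R^p_+)$, then every problem has a complete dual of the same kind.*

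*Proof* Here $T$ has $p$ points. Let $J$ be the set of all certificates, and let $y^j$ be the second component of $j$. Put $M_j:=p(1+\|y^j-b\|)$ and $\psi_j:=1$ on $(0,\infty)$.

Give $Z:=\mathbb R^{(J)}$ its finest locally convex topology. Its nonnegative cone $L$ is closed. By (2), the sets $\{\mu\mid g(\mu)(t)>c\}$ are convex and open along every line, so they are open in $Z$. As $T$ is finite, $-g$ is $D$-quasiconvex and $D$-uppsc.

If the only nonzero coordinate of $\mu$ is $\mu_j=1+\|y^j-b\|$, then (2) gives $g(\mu)=y^j$. By Proposition 6(a), $g(L)\supseteq\Psi$.

For the opposite inclusion, by (3) it suffices to consider $\mu\in L$ with $|\mu|>1$. We show that $g(\mu)\le y^j$ for some $j$. Otherwise the $p$ sets
$$J_t:=\{j\mid\mu_j>0,\ y^j(t)<g(\mu)(t)\},\qquad t\in T,$$
cover the support of $\mu$. One of them then has weight at least $|\mu|/p$.

For this $t$, put $c:=\max_{j\in J_t}y^j(t)$ and $\beta:=\max\{b(t)-c,0\}$. Every $j\in J_t$ satisfies $\|y^j-b\|\ge\beta$, so $\psi_j(y^j(t)-c)\le-p(1+\beta)$. Hence
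$$\Phi(\mu,t,c)\le\beta+|\mu|-|\mu|(1+\beta)\le0.$$
This contradicts (2), because $c<g(\mu)(t)$. $\square$

**Proposition 11** *Let $Y$ be a vector lattice.*

(a) *Every problem has a complete upper semicontinuous dual.*

(b) *If $Y$ is separable, every problem has a dual of the same kind in which $Z$ is a Banach space, $g$ is Lipschitz, and $g(L)$ is dense in $\Psi$.*

*Proof* (a) Let $L$ consist of the finitely supported probability measures on $\Psi$, and assign to each the minimum of its support. The image is $\Psi$. Inside a segment, this function equals the minimum of its two endpoint values. It is therefore $D$-quasiconcave and upper semicontinuous.

(b) Let $(y^j)_{j\ge1}$ be a sequence in $\Psi$ all of whose tails are dense in $\Psi$. Put $M_j:=2^j(1+\|y^j-b\|)$, and take $\psi_j$ continuous with $\psi_j=1$ on $[1/j,\infty)$. Let $Z$ be the Banach space of sequences with the norm $\sum_jM_j|\mu_j|$, and let $L$ be its nonnegative cone.

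The function $\Phi$ is continuous in $(t,c)$ and $1$-Lipschitz in $\mu$. It decreases in $c$ with slope at most $-1$. Hence its root $g(\mu)(t)$ is continuous in $t$, and $g:Z\to C(T)$ is $1$-Lipschitz.

Let $\mu\in L$ with $|\mu|>1$. Some $j$ satisfies $\mu_j\ge2^{-j}|\mu|$. For every $t$,
$$\Phi(\mu,t,y^j(t))\le\|y^j-b\|+|\mu|-|\mu|(1+\|y^j-b\|)\le0,$$
so $g(\mu)\le y^j$. Together with (3), this gives $g(L)\subseteq\Psi$.

If the only nonzero coordinate of $\mu$ is $\mu_j=1+\|y^j-b\|$, then $y^j-k/j\le g(\mu)\le y^j$. This proves density. $\square$

### 5.2 Two obstructions

The first obstruction uses the connectedness of a segment. It also uses the classical link between simplices and affine upper envelopes (Alfsen 1971).

**Proposition 12** *If $Y$ is not a vector lattice, some convex problem with an ideal point has no semicontinuous gap-free dual.*

*Proof* We first find a function whose envelope is not affine. By Lemma 3(b), $Y$ is a proper closed subspace of $C(T)$, so a nonzero measure annihilates it. Since $k\in Y$, normalizing the positive and negative parts of this measure gives two different probability measures $\nu_0,\nu_1$ with the same barycenter $w\in B$.

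Choose $u\in C(T)$ with $\int u\,d\nu_0>\int u\,d\nu_1$. Then
$$\hat u(w)+\widehat{(-u)}(w)\ge\int u\,d\nu_0-\int u\,d\nu_1>0,$$
whereas this sum of envelopes vanishes on $E$ by Lemma 2. By Bauer's maximum principle, an affine upper semicontinuous function on $B$ attains its maximum on $E$. Therefore $\hat h$ is not affine for $h=u$ or for $h=-u$.

Since $\hat h$ is concave, there are $w_0,w_1\in B$ with $2\hat h(\frac{w_0+w_1}2)>\hat h(w_0)+\hat h(w_1)$. Choose $y_j\in Y$ with $y_j\ge h$ and $w_j(y_j)$ close to $\hat h(w_j)$. Put $a_j(y):=w_j(y-y_j)$ for $j=0,1$. For some $\theta>0$, we then have
$$a_0(y)+a_1(y)\ge6\theta\qquad\text{for all }y\in Y\text{ with }y\ge h.\tag{4}$$
In particular, $a_0(y_1)\ge6\theta$ and $a_1(y_0)\ge6\theta$.

Define
$$R:=\{y\in Y\mid y\ge h,\ a_0(y)\ge2\theta,\ a_1(y)\ge2\theta\},\qquad Q:=\{y_0,y_1\}\cup(R-\theta k),$$
and take the problem given by Lemma 9. The point $y_j$ is the unique minimizer of $w_j$ on $Q$, so it is minimal in $f(K)$.

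Suppose that this problem has a semicontinuous gap-free dual, and put $G:=g+\frac\theta2k$. There are $z_0,z_1\in L$ with $G(z_j)\ge y_j$. By Lemma 3(a), $G(z)\ge h$ for all $z\in[z_0,z_1]$. By weak duality, $G(z)\notin R$. In view of (4), one of the numbers $a_0(G(z))$, $a_1(G(z))$ is less than $2\theta$ and the other is greater than $4\theta$.

Thus the segment is the disjoint union of the sets
$$I_j:=\{z\in[z_0,z_1]\mid a_j(G(z))<3\theta\}=\{z\in[z_0,z_1]\mid a_j(G(z))\le3\theta\},\qquad j=0,1.$$
Both are closed if $g$ is lower semicontinuous, and both are relatively open if $g$ is upper semicontinuous. Since $a_1(G(z_0))\ge6\theta$, we have $z_0\in I_0$, and likewise $z_1\in I_1$. This contradicts the connectedness of the segment. $\square$

The second obstruction concerns attainment. Quasiconcavity alone bounds the value at a mixture by the worst of its constituents. The next lemma shows that, within an uncountable family, lower semicontinuity forces a better bound. One constituent can be discarded, and a different one at each $t\in T$.

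**Lemma 13** *Let $g:L\to Y$ be $D$-quasiconcave and lower semicontinuous. Let $z_*\in L$, let $(z_\alpha)_{\alpha\in A}$ be a family in $L$ with $A$ uncountable, and let $\varepsilon>0$. There are an infinite set $A_0\subseteq A$ and an integer $n\ge2$ with the following property. For any distinct $\alpha_1,\dots,\alpha_n\in A_0$, some $z\in L$ satisfies*
$$g(z)\ge\min_ig(z_{\alpha_i})-\varepsilon k\tag{5}$$
*and*
$$g(z)\ge\min\Big\{g(z_*)-\varepsilon k,\ \min_{i\ne j}g(z_{\alpha_i})\Big\}\qquad\text{for every }j=1,\dots,n.\tag{6}$$

*Proof* By Lemma 5, for each $\alpha$ there is $\delta\in\{\frac12,\frac13,\dots\}$ such that the points
$$z'_\alpha:=(1-\delta)z_\alpha+\delta z_*,\qquad z''_\alpha:=(1-\delta)z_*+\delta z_\alpha$$
satisfy $g(z'_\alpha)\ge g(z_\alpha)-\varepsilon k$ and $g(z''_\alpha)\ge g(z_*)-\varepsilon k$. Since $A$ is uncountable, one value of $\delta$ serves an infinite set $A_0$.

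Put $n:=\delta^{-2}$ and $z:=\frac1n\sum_iz'_{\alpha_i}$. Lemma 3(a) gives (5). For each $j$, we can also write
$$z=\delta(1-\delta)\,z''_{\alpha_j}+\delta\big(1-(1-\delta)^2\big)\,z_*+\frac{1-\delta}n\sum_{i\ne j}z_{\alpha_i}.$$
This is a convex combination, which gives (6). $\square$

**Proposition 14** *If $Y=C(T)$ and $T$ is infinite, some convex problem with an ideal point has no lower semicontinuous strong dual.*

*Proof* An infinite Hausdorff space contains infinitely many pairwise disjoint nonempty open sets. Choose such sets $V_s\subset T$, indexed by the finite binary words $s$ and by one more symbol $*$. Choose $t_s\in V_s$ and continuous functions $b_s:T\to[0,1]$ that vanish outside $V_s$ and satisfy $b_s(t_s)=1$.

Write $|s|$ for the length of $s$, and $s\preceq\tau$ if $s$ is a finite initial segment of $\tau$. For every finite or infinite binary word $\tau$, put
$$y_\tau:=-\sum_{s\preceq\tau}2^{-|s|}b_s.$$
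Put also
$$y_*:=k-2b_*,\qquad r:=\max\{-\tfrac12k,\ \min\{y_*-\tfrac12k,\,0\}\}.$$
The function $r$ vanishes outside $V_*$, and $r(t_*)=-\frac12$. We apply Lemma 9 to the bounded set
$$Q:=\{y_*\}\cup\{y_\alpha\mid\alpha\text{ infinite}\}\cup\{y_\sigma+r-4^{-|\sigma|-2}k\mid\sigma\text{ finite}\}.$$

*The points $y_*$ and $y_\alpha$ are minimal.* Evaluation at $t_*$ has $y_*$ as its unique minimizer on $Q$. For an infinite word $\alpha$, define $w_\alpha\in B$ by
$$w_\alpha(y):=\sum_{s\preceq\alpha}2^{-|s|-1}y(t_s).$$
Then $w_\alpha(r)=0$, $w_\alpha(y_*)=1$, and
$$w_\alpha(y_\tau-y_\alpha)=\sum_{s\preceq\alpha,\ s\not\preceq\tau}2^{-2|s|-1}.$$
This sum is positive for $\tau\ne\alpha$, and it is at least $2\cdot4^{-|\tau|-2}$ for finite $\tau$. Hence $y_\alpha$ is the unique minimizer of $w_\alpha$ on $Q$.

*No lower semicontinuous dual reaches them all.* Suppose that such a dual has points with $g(z_*)\ge y_*$ and $g(z_\alpha)\ge y_\alpha$ for all infinite words $\alpha$. Apply Lemma 13 with $\varepsilon=\frac12$.

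The infinite set $A_0$ has an accumulation point $\beta$ in $\{0,1\}^{\mathbb N}$. Choose $\alpha_1,\dots,\alpha_n\in A_0\setminus\{\beta\}$ whose longest common initial segments with $\beta$ have different lengths. Let $\sigma$ be the longest of these segments. Any word that is an initial segment of two of the $\alpha_i$ is then an initial segment of $\sigma$. As the sets $V_s$ are disjoint, it follows that
$$\text{for each }t\in T,\quad y_{\alpha_i}(t)\ge y_\sigma(t)\ \text{ for all }i\text{ with at most one exception.}\tag{7}$$

Let $z$ be the point given by Lemma 13. If $t\notin V_*$, then $y_*(t)=1$ and $r(t)=0$. So (6) and (7) give $g(z)(t)\ge y_\sigma(t)+r(t)$. If $t\in V_*$, then $y_\sigma$ and all $y_{\alpha_i}$ vanish at $t$. So (5) and (6) give $g(z)(t)\ge r(t)=y_\sigma(t)+r(t)$.

Therefore $g(z)\ge y_\sigma+r$, and $g(z)\in Q+\operatorname{int}D\subseteq U$. This contradicts weak duality. $\square$

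### 5.3 Characterization of the ordering cones

**Theorem 15** (Strong duality) *Under the assumptions of Sect. 2, the following statements are equivalent.*

(a) *Every problem has a complete dual of the same kind.*

(b) *Every convex problem with an ideal point has a lower semicontinuous strong dual.*

(c) *$(Y,D)$ is linearly isomorphic to $(\mathbb R^p,\mathbb R^p_+)$ for some $p$.*

*Proof* Clearly (a) implies (b). If (b) holds, Proposition 12 and Lemma 3(b) give $Y=C(T)$, and Proposition 14 shows that $T$ is finite. This is (c). Proposition 10 shows that (c) implies (a). $\square$

**Theorem 16** (Zero gap) *Under the assumptions of Sect. 2, the following statements are equivalent.*

(a) *Every problem has a complete upper semicontinuous dual.*

(b) *Every convex problem with an ideal point has a semicontinuous gap-free dual.*

(c) *$Y$ is a vector lattice.*

*If $Y$ is separable, they are also equivalent to:*

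(d) *Every problem has a dual of the same kind whose objective is Lipschitz on a Banach space and whose image is dense in $\Psi$.*

*Proof* Each of (a) and (d) implies (b). Proposition 12 shows that (b) implies (c), and Proposition 11 gives the remaining implications. $\square$

For the space of convergent sequences and for $C[0,1]$, duals of the same kind can thus approximate every optimal bound. For some convex problems they cannot attain them all.

### 5.4 Enlarging the image space

One might try to avoid these obstructions by giving the dual more criteria. An *enlargement* of $(Y,D)$ is a pair $(Y',D')$ satisfying the assumptions of Sect. 2 such that $Y$ is a subspace of $Y'$, $D=Y\cap D'$ and $k\in\operatorname{int}D'$.

A *dual in $Y'$* has a $D'$-quasiconcave objective $g:L\to Y'$ with $g(L)\cap(f(K)+\operatorname{int}D')=\emptyset$. The terms semicontinuous, gap-free, strong and of the same kind then refer to $D'$.

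Let $N\in\mathbb N\cup\{\infty\}$ be the number of points of $T$. It is finite exactly when $Y$ is finite-dimensional and $D$ is polyhedral. In that case it is the number of facets of $D$.

We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma in the following form; see Kim (1987) for the open case. Let $F_1,\dots,F_m$ be subsets of the standard simplex $\Delta\subset\mathbb R^m$ that are all closed or all relatively open. If each $\lambda\in\Delta$ belongs to some $F_i$ with $\lambda_i>0$, then the sets have a common point.

**Lemma 17** *Let $m>\dim Y$, and let $d_1,\dots,d_m\in D$ satisfy $d_i+d_j\ge2k$ for $i\ne j$. Let $g:L\to Y$ be $D$-quasiconcave and semicontinuous, with $g(z_i)\ge d_i$ for some $z_1,\dots,z_m\in L$. Then $g(z)\ge k/m$ for some $z\in L$.*

*Proof* Suppose not. For $\lambda\in\Delta$, put $G(\lambda):=g(\sum_i\lambda_iz_i)$. By Lemma 3(a),
$$G(\lambda)\ge\min\{d_i\mid\lambda_i>0\}\ge0.\tag{8}$$
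On the compact set $T_i:=\{t\in T\mid d_i(t)\le1/m\}$, all $d_j$ with $j\ne i$ exceed $1$.

For a compact set $C\subseteq T$, we define $F(C)\subseteq\Delta$ according to the type of semicontinuity.

- If $g$ is lower semicontinuous, let $F(C)$ consist of those $\lambda$ with $G(\lambda)(t)\le1/m$ for some $t\in C$. This set is closed. Indeed, given $\lambda$ and $\varepsilon>0$, Lemma 5 and quasiconcavity give $G\ge G(\lambda)-\varepsilon k$ on $(1-\delta)\lambda+\delta\Delta$ for small $\delta$. The latter set is a neighborhood of $\lambda$ in $\Delta$.
- Otherwise $g$ is upper semicontinuous, and we define $F(C)$ with the strict inequality. Each set $\{\lambda\mid G(\lambda)(t)\ge1/m\}$ is convex, finite-dimensional and closed along segments, hence closed. So $F(C)$ is relatively open.

By our supposition, each $\lambda$ admits a $t$ with $G(\lambda)(t)<1/m$. By (8), this $t$ lies in some $T_i$ with $\lambda_i>0$. The KKM lemma, applied to the sets $F(T_i)$, yields $\lambda^0\in\Delta$ and points $t_i\in T_i$ with $\lambda^0\in F(\{t_i\})$ for all $i$.

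The smaller sets $F(\{t_i\})$ again satisfy the covering condition. Given $\lambda$, choose $i$ to minimize $\lambda^0_i/\lambda_i$ among the indices with $\lambda_i>0$. Then $\lambda^0$ is a convex combination of $\lambda$ and the vertices of $\Delta$ other than the $i$-th. At those vertices, $G(\cdot)(t_i)$ exceeds $1$. Quasiconcavity forces $G(\lambda)(t_i)\le G(\lambda^0)(t_i)$, so $\lambda\in F(\{t_i\})$.

We may therefore apply the KKM lemma on each facet $\{\lambda_j=0\}$. This gives a point $\lambda^j$ in that facet with
$$0\le G(\lambda^j)(t_i)\le1/m\quad(i\ne j).$$
By (8), $G(\lambda^j)(t_j)\ge1$. The matrix $\big(G(\lambda^j)(t_i)\big)$ is thus strictly diagonally dominant. Hence $G(\lambda^1),\dots,G(\lambda^m)$ are linearly independent, contrary to $m>\dim Y$. $\square$

**Theorem 18** (Number of dual criteria) *Under the assumptions of Sect. 2, the following hold.*

(a) *If $N<\infty$, then $(\mathbb R^N,\mathbb R^N_+)$ is an enlargement in which every problem has a dual of the same kind whose image contains $\Psi$.*

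(b) *For each integer $m$ with $2\le m\le N$, some convex problem on $\mathbb R^{m+1}$ with an ideal point has no semicontinuous gap-free dual in any enlargement of dimension less than $m$.*

(c) *Consider any problem with an ideal point, and any semicontinuous dual of it in a finite-dimensional enlargement of dimension less than $N$. For every $c>0$, there is $y\in\operatorname{WMAX}\Psi$ with $y-ck\notin g(L)-D'$.*

(d) *Suppose that $\operatorname{bd}D$ contains an uncountable set in which any two distinct elements have their sum in $\operatorname{int}D$. Then some convex problem with an ideal point has no lower semicontinuous strong dual in any enlargement.*

*Proof* (a) Take $Y'=C(T)$. The components $f(\cdot)(t)$ are quasiconvex by Lemma 3(a), and they are upper semicontinuous on $X$. Proposition 10 applies. The resulting image $Y'\setminus(f(K)+\operatorname{int}D')$ contains $\Psi$.

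For (b) and (c), let $2\le m\le N$. Choose distinct $e_1,\dots,e_m\in E$ with disjoint open neighborhoods $V_i$ in $T$. Take nonnegative $h_i\in C(T)$ with $h_i(e_i)=0$ and $h_i=3$ outside $V_i$. Lemma 2 gives $u_i\in Y$ with $u_i\ge h_i$ and $u_i(e_i)<1$. The elements $d_i:=u_i-(\min_Tu_i)k$ lie in $\operatorname{bd}D$ and are at least $2$ outside $V_i$. Hence $d_i+d_j\ge2k$ for $i\ne j$.

(b) Apply Lemma 9 to $Q:=\{d_1,\dots,d_m,\frac1{2m}k\}$. Evaluation at a zero of $d_i$ shows that $d_i$ is minimal in $f(K)$. Suppose that a dual as in the statement exists. Then Lemma 17 applies in $Y'$ to $g+\frac1{4m}k$. It gives $g(z)\ge\frac3{4m}k$ for some $z$, which contradicts weak duality.

(c) Let $a$ be an ideal point and $m:=\dim Y'+1$. For $\rho>0$, the point $a+\rho d_i$ belongs to $\Psi$. Adding a suitable nonnegative multiple of $k$ moves it into $\operatorname{bd}U=\operatorname{WMAX}\Psi$.

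If the claim fails for some $c$, there are therefore $z_i\in L$ with $g(z_i)\ge a+\rho d_i-ck$. Lemma 17, applied in $Y'$ to $(g-a+ck)/\rho$, gives $g(z)\ge a+(\rho/m-c)k$ for some $z$. For large $\rho$, this value lies in $f(0)+\operatorname{int}D'$, a contradiction.

(d) Let $\{d_\alpha\}$ be the uncountable set, and apply Lemma 9 to $Q:=\{d_\alpha\}\cup\{k,\frac12k,\frac13k,\dots\}$. As in (b), every $d_\alpha$ is minimal. Moreover, $f(K)+\operatorname{int}D'$ contains $\operatorname{int}D'$.

Suppose that a lower semicontinuous dual in $Y'$ has points with $g(z_\alpha)\ge d_\alpha$ for all $\alpha$. Fix one index, denoted by $*$. For some $\varepsilon>0$, uncountably many $\alpha$ satisfy $d_*+d_\alpha\ge4\varepsilon k$. Apply Lemma 13 in $Y'$ to these indices, and let $z$ be a resulting point.

Let $t$ belong to the compact set $T'$ associated with $Y'$. If $d_*(t)\le2\varepsilon$, then (5) gives $g(z)(t)\ge\varepsilon$. Otherwise (6) gives $g(z)(t)>0$, because at most one $d_{\alpha_i}$ vanishes at $t$. Thus $g(z)\in\operatorname{int}D'$, contrary to weak duality. $\square$

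The hypothesis of (d) holds for a Lorentz cone of dimension at least three, with the vectors $(1,u)$, $\|u\|_2=1$. It holds for the positive semidefinite matrices of order at least two, with the matrices $I-uu^{\mathsf T}$, $\|u\|_2=1$.

## 6 Special case: multiplier duals for the orthant

The duals of Sect. 5.1 show that the obstructions are sharp, but they have infinitely many variables. For $(Y,D)=(\mathbb R^p,\mathbb R^p_+)$ and $f=(f_1,\dots,f_p)$, smaller duals arise by splitting the surrogate multiplier among the criteria. The idea is that of Luenberger (1994), which we adapt to the present setting.

Let $\mathcal A$ be the space of continuous affine functions on $X$, and put
$$\mathcal K:=\Big\{\ell\in\mathcal A^p\ \Big|\ \sum_i\ell_i\ge0\text{ on }K\Big\},\qquad v_i(\ell_i):=\inf\{f_i(x)\mid\ell_i(x)>0\},\qquad m_i:=\inf_Xf_i.$$
Evaluating $v_i$ involves one criterion and one linear inequality.

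Let $L$ consist of the triples $(\ell,s,r)\in\mathcal K\times\mathbb R^p_+\times\mathbb R^p$ such that $(\ell,s)\ne0$, $v_i(\ell_i)>m_i$ for all $i$, and $s_i=0$ whenever $m_i=-\infty$. Define
$$g_i(\ell,s,r):=\begin{cases}\min\{r_i,v_i(\ell_i)\}&\text{if }s_i=0,\\ \min\{r_i,m_i\}&\text{if }s_i>0.\end{cases}$$

**Proposition 19** *For every problem with values in $(\mathbb R^p,\mathbb R^p_+)$, this is a complete upper semicontinuous dual. If $X=\mathbb R^n$, it has $p(n+3)$ variables.*

*Proof* The sets $A_i(c):=\{f_i<c\}$ are open and convex. One has $v_i(\ell_i)\ge c$ exactly when $\ell_i\le0$ on $A_i(c)$. For $c>m_i$, the set $A_i(c)$ is nonempty, so this condition defines a pointed convex cone. These cones are nested, and their union $\{v_i>m_i\}$ is also a pointed convex cone. Removing the origin from a pointed convex cone leaves a convex set, so $L$ is convex.

For $c\le m_i$, the set $\{g_i\ge c\}$ is given by $r_i\ge c$. For $c>m_i$, it is given by $r_i\ge c$, $s_i=0$ and $\ell_i\le0$ on $A_i(c)$. Hence $g$ is $D$-quasiconcave and upper semicontinuous.

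To prove weak duality, suppose that $x\in K$ and $f_i(x)<g_i(\ell,s,r)$ for all $i$. Then $s=0$, so $\ell\ne0$. Each $\ell_i$ is nonpositive on a neighborhood of $x$, and is therefore negative at $x$ unless $\ell_i=0$. Thus $\sum_i\ell_i(x)<0$, contrary to $\ell\in\mathcal K$.

To prove completeness, let $y\in\Psi$ and take $r=y$. If $y_i\le m_i$ for some $i$, take $\ell=0$ and let $s$ be the $i$-th unit vector.

Otherwise $\prod_iA_i(y_i)$ is a nonempty open convex set that misses the cone $\{(x,\dots,x)\mid x\in K\}$. Separation gives $x_1^*,\dots,x_p^*$, not all zero, with $\sum_ix_i^*\in K^+$ and $\sum_i\sigma_i\le0$, where $\sigma_i:=\sup_{A_i(y_i)}x_i^*$. Take $\ell_i:=x_i^*-\sigma_i$ and $s:=0$.

In both cases $(\ell,s,r)\in L$ and $g(\ell,s,r)=y$. $\square$

**Proposition 20** *Let $X=\mathbb R^n$, and let the $f_i$ be continuous and quasiconvex with bounded sublevel sets. Maximizing*
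$$\tilde g_i(\ell,r):=\min\big\{r_i,\ \inf\{f_i(x)\mid\ell_i(x)\ge0\}\big\},\qquad i=1,\dots,p,$$
*over $\mathcal K\times\mathbb R^p$ is a dual of the same kind in $p(n+2)$ variables, and its image is dense in $\Psi$.*

*Proof* The functions $\tilde g_i$ are finite on the whole space. The inequality $\tilde g_i>c$ means that $r_i>c$ and $\ell_i<0$ on the compact set $\{f_i\le c\}$. It therefore defines an open convex set. Weak duality holds because each $x\in K$ satisfies $\ell_i(x)\ge0$ for some $i$.

Let $y\in\Psi$ and $\varepsilon>0$, and take $\ell$ from the end of the preceding proof. Each $\ell_j$ is nonpositive on the compact set $C_j:=\{f_j\le y_j-\varepsilon\}$. For some $i$ and some $\eta>0$, we have $\ell_i\le-p\eta$ on $C_i$, either because $C_i$ is empty or because $\ell_i\ne0$.

Add $(p-1)\eta$ to $\ell_i$ and subtract $\eta$ from every other $\ell_j$. The sum is unchanged, and each new $\ell_j$ is negative on $C_j$. Hence $y_j-\varepsilon<\tilde g_j(\ell,y)\le y_j$ for all $j$. $\square$

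## 7 Conclusion

Among Banach spaces ordered by closed normal cones with nonempty interior, quasiconvex vector minimization is closed under strong duality only for the componentwise order on finitely many criteria. Semicontinuous quasiconcave duals without a gap exist for all problems only in vector lattices. A polyhedral cone can be handled by one dual criterion for each facet, and fewer do not suffice. For a nonpolyhedral cone in finite dimensions, a general gap-free theory in the sense considered here must give up convex feasible sets, semicontinuous quasiconcave objectives, or finite-dimensional values. This accounts for the compromises listed in the Introduction.

The results have three limitations. The complete dual of the same kind in Proposition 10 has infinitely many variables, while the smaller duals of Sect. 6 give up either the direction of semicontinuity or attainment. We have not determined which nonseparable lattices satisfy Theorem 16(d). Finally, the proofs use both normality and the interior of $D$, so cones lacking either property are not covered.

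## References

Alfsen EM (1971) Compact convex sets and boundary integrals. Springer, Berlin

Benoist J, Borwein JM, Popovici N (2003) A characterization of quasiconvex vector-valued functions. Proc Am Math Soc 131:1109–1113

Bonnice WE, Silverman RJ (1967) The Hahn–Banach extension and the least upper bound properties are equivalent. Proc Am Math Soc 18:843–849

Boţ RI, Grad SM, Wanka G (2009) Duality in vector optimization. Springer, Berlin

Dekel E (1986) An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. J Econ Theory 40:304–318

Drapeau S, Hamel AH, Kupper M (2016) Complete duality for quasiconvex and convex set-valued functions. Set-Valued Var Anal 24:253–275

Gale D, Kuhn HW, Tucker AW (1951) Linear programming and the theory of games. In: Koopmans TC (ed) Activity analysis of production and allocation. Wiley, New York, pp 317–329

Hamel AH, Heyde F, Löhne A, Rudloff B, Schrage C (2015) Set optimization—a rather short introduction. In: Set optimization and applications—the state of the art. Springer, Berlin. Numbering as in arXiv:1404.5928

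Heyde F, Löhne A (2008) Geometric duality in multiple objective linear programming. SIAM J Optim 19:836–845

Jahn J (1983) Duality in vector optimization. Math Program 25:343–353

Kim WK (1987) Some applications of the Kakutani fixed point theorem. J Math Anal Appl 121:119–122

Löhne A, Tammer C (2007) A new approach to duality in vector optimization. Optimization 56:221–239

Luenberger DG (1994) Dual Pareto efficiency. J Econ Theory 62:70–85

Martínez-Legaz JE, Singer I (1987) Surrogate duality for vector optimization. Numer Funct Anal Optim 9:547–568

Martínez-Legaz JE, Sosa W (2022) Duality for quasiconvex minimization over closed convex cones. Optim Lett 16:1337–1352

Martínez-Legaz JE, Tammer C (2026) Surrogate duality for quasiconvex vector minimization. Accepted 20 July 2026

Phelps RR (2001) Lectures on Choquet's theorem, 2nd edn. Springer, Berlin

Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton

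Thach PT, Thang TV (2011) Conjugate duality for vector-maximization problems. J Math Anal Appl 376:94–102

To TO (1971) The equivalence of the least upper bound property and the Hahn–Banach extension property in ordered linear spaces. Proc Am Math Soc 30:287–295

Weber RJ (1977) Attainable sets of quasiconcave markets. Proc Am Math Soc 64:104–111
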